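\documentclass[12pt]{article}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}

\begin{document}

\title{The best decay rate of networked control\\ under long transport delays and bounded jitter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a linear plant that receives control packets in order, each with an unknown extra delay (jitter) in $[0,\mu_M]$, in a loop with a large known transport delay $r$. We ask for the best exponential decay rate that can be guaranteed by a causal deterministic controller with a positive waiting time between packets. Let $a+i\omega\ne0$ be the rightmost eigenvalue of the plant with the largest imaginary part. If the rightmost eigenvalues are controllable, the nonzero ones among them are semisimple, and $\omega\mu_M<\pi$, we prove that this rate is
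\[
-a-\frac1{2r}\ln\left(1-\frac{\cos^2(\omega\mu_M/2)}{\cosh^2(a\mu_M/2)}\right)+o\left(\frac1r\right),\qquad r\to\infty .
\]
The two leading terms do not depend on the waiting time, the number of inputs, or the other eigenvalues. The coefficient of $1/r$ is approached by a nonlinear predictor-based controller that uses sampled measurements and sends a bounded number of packets per round trip. We evaluate this coefficient for a pendulum on a cart.
\end{abstract}

\section{Introduction}
In a networked control system (NCS), a known constant delay can be compensated by a predictor \cite{Artstein}, even when the signals are sampled \cite{KK12}. Selivanov and Fridman \cite{SF} studied predictors for NCSs whose controller-to-actuators delay also has an unknown part $\mu_k\in[0,\mu_M]$. They derived LMIs that certify a given decay rate for sampled and event-triggered controllers. They also observed that the residual of a sampled predictor does not vanish pointwise as $\mu_M\to0$. To keep it small for a large transport delay $r$, one has to shorten the sampling interval as well. This raises a question about the network itself: \textit{what is the best decay rate that any controller can guarantee, and does sampling reduce it?}

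Most results on uncertain time-varying delays are sufficient conditions for a chosen controller structure (see, e.g., \cite{KaoLincoln,KK13,Talitckii}). For plants without exponentially unstable modes, low-gain feedback copes with known time-varying delays \cite{ZhouLinDuan}, and with unknown constant delays below a bound inversely proportional to the largest natural frequency \cite{Wang}. Limitations are known for the delay margin of linear time-invariant controllers \cite{Middleton,Qi}, for clock offsets \cite{Wakaiki}, and for bit rates under uncertain delay \cite{Khojasteh}. The closest result that we know is the zero-error control capacity of Ranade and Sahai \cite{Ranade}. It concerns a scalar discrete-time plant without delay whose input gain varies in $[b_1,b_2]\subset(0,\infty)$. There the best guaranteed contraction per step, relative to the open loop, is $(b_2-b_1)/(b_2+b_1)$. In an NCS the same timing error rotates and rescales all the modes, each by a different amount, and many packets may be in flight at once.

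In this work we answer the question for $r\to\infty$. Let $a+i\omega\neq0$ be the rightmost eigenvalue with the largest imaginary part, let $\omega\mu_M<\pi$, and put
\begin{equation}\label{const}
c=\frac{\cos(\omega\mu_M/2)}{\cosh(a\mu_M/2)},\qquad \kappa=\sqrt{1-c^2},\qquad \beta_*=\ln\frac1\kappa .
\end{equation}
We show that the best rate is $-a+\beta_*/r+o(1/r)$, provided that the rightmost eigenvalues are controllable and the nonzero ones among them are semisimple. That is, feedback can improve on the open loop by the factor $\kappa$ per round trip, and no more. For $\omega=0$ one has $\kappa=\tanh(|a|\mu_M/2)$, which is the ratio of \cite{Ranade} for the gains $e^{-a\mu_k}$.

The upper bound holds for all causal deterministic controllers with a positive waiting time. It starts from a choice between two extreme gains, as in \cite{Ranade}. A further argument is needed because the network must preserve the order of the packets.

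To approach the bound we use a controller that alternates between acting and waiting, as in \cite{Insperger}. It computes a piecewise constant input that cancels the predicted dominant modes with nearly minimal weighted variation, and multiplies it by $c$. The minimal variation is a norm of the kind used in impulsive optimal control \cite{Neustadt}. The key observation is that, by the Bernstein--Szeg\H{o} inequality, this norm contracts by $\kappa$ relative to the open loop, however many modes are present.

Finally, we compare the optimum with the fixed-gain predictor of \cite{SF} and evaluate it for the pendulum on a cart considered there.

\section{Networked control with an arbitrary causal controller}\label{sec:model}
We study the plant
\begin{equation}\label{plant}
\dot x(t)=Ax(t)+Bu(t),\qquad t\ge0,\quad x\in\R^n,\quad u\in\R^m .
\end{equation}
The controller sends values $u_k$ at finitely or infinitely many instants $0\le\xi_0<\xi_1<\ldots$ with $\xi_{k+1}-\xi_k\ge h$. The constant $h>0$ is a sampling period or, as in the switching trigger of \cite{SF}, a waiting time. Packet $k$ reaches the actuators at
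\begin{equation}\label{net}
t_k=\theta_k+\mu_k,\qquad\theta_k=\xi_k+r_1,\qquad 0\le\mu_k\le\mu_M,\qquad t_k\le t_{k+1},
\end{equation}
where $r_1\ge0$ and $\mu_M>0$ are known and $\mu_k$ is unknown. Delay sequences satisfying \eqref{net} are called \textit{admissible}. The actuators hold the last received value, so that
\begin{equation}\label{hold}
u(t)=\sum_{k:\,t_k\le t}(u_k-u_{k-1}),\qquad u_{-1}=0 .
\end{equation}

A \textit{controller} is any deterministic rule that decides whether to send at time $\xi$, and what to send, from the restriction of $x$ to $[0,\xi-r_0]$. Here $r_0\ge0$ is the sensors-to-controller transport delay. The rule may be nonlinear and time-varying, and may have unlimited memory. We put $r=r_0+r_1$ and assume $r>0$. Induction over time steps of length $r$ gives the following property.
\begin{itemize}
\item[(C)] For a given controller and $x(0)$, the packets $(\theta_k,u_k)$ with $\theta_k<t+r$ are determined by the delays of the packets with $\theta_k<t$.
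\end{itemize}

A controller \textit{guarantees the rate} $\alpha\in\R$ if there is $M$ such that
\begin{equation}\label{rate}
|x(t)|\le Me^{-\alpha t}|x(0)|,\qquad t\ge0,
\end{equation}
for all $x(0)$ and all admissible delays. For $\alpha<0$ this is a bound on growth. Let $\alpha^*$ be the supremum of the guaranteed rates over all controllers.

Let $a$ be the largest real part of an eigenvalue of $A$. Eigenvalues with real part $a$ are called \textit{rightmost}. Let $\omega\ge0$ be their largest imaginary part, and $\lambda=a+i\omega$. Throughout the paper we assume $\lambda\ne0$. Sending nothing shows that $\alpha^*\ge-a$. For $\omega\mu_M<\pi$ the constant $\kappa$ in \eqref{const} lies in $(0,1)$, and the identity $|\sinh(\xi+i\eta)|^2=\cosh^2\xi-\cos^2\eta$ gives
\begin{equation}\label{kappa}
\kappa=\frac{|1-e^{-\lambda\mu_M}|}{1+e^{-a\mu_M}} .
\end{equation}
For $\omega\mu_M\ge\pi$ we set $\beta_*=0$.

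\begin{thm}[Limit for all controllers]\label{th:upper}
Let $\lambda\ne0$ and $\omega\mu_M<\pi$.
\begin{itemize}
\item[(i)] If $h\ge\mu_M$, then $\alpha^*\le-a+\beta_*/r$ for every $r>0$.
\item[(ii)] For any $h>0$ and $\beta>\beta_*$, one has $\alpha^*\le-a+\beta/r$ for all large enough $r$.
\end{itemize}
\end{thm}
See Appendix~\ref{app:upper} for the proof.

\begin{rem}
The delays used for (i) are constant on blocks of length $r$ and equal $0$ or $\mu_M$. For $h<\mu_M$ a drop from $\mu_M$ to $0$ may reorder the packets. In the proof of (ii) the network therefore changes the delay only at times when the controller is nearly inactive.
\end{rem}

\section{Predictor-based pulse control with sampled measurements}\label{sec:pulse}
We now construct a controller that approaches the bound of Theorem~\ref{th:upper}.

\begin{ass}\label{ass}
Every rightmost eigenvalue $s$ satisfies $\operatorname{rank}[sI-A,\ B]=n$, and every nonzero rightmost eigenvalue is semisimple.
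\end{ass}

In suitable real coordinates,
\[
A=\operatorname{diag}\{A_0,A_1,A_2\},\qquad B=\operatorname{col}\{B_0,B_1,B_2\},\qquad x=\operatorname{col}\{x^0,x^1,x^2\}.
\]
The block $A_1$ carries the nonzero rightmost eigenvalues, and $A_2$ those with real part less than $a$. The block $A_0$ is nilpotent and is present only if $a=0$ and $\det A=0$. Under Assumption~\ref{ass} the pairs $(A_0,B_0)$ and $(A_1,B_1)$ are controllable. Moreover, $A_1=aI+S$, where $S$ is semisimple with spectrum in $i[-\omega,\omega]$.

We call $h$ \textit{nonresonant} if no nonzero number of the form $2\pi ik/h$, $k\in\Z$, is an integer combination of the eigenvalues of $S$. This excludes only countably many $h$.

The next lemma explains the role of the factor $c$.

\begin{lem}\label{lem:BS}
Let $\omega\mu_M<\pi$. Let $\varphi$ be a real trigonometric sum with frequencies in $[0,\omega]$ such that $|\varphi|\le1$ on $\R$. Then
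\[
|\varphi(t)-ce^{-a\tau}\varphi(t+\tau)|\le\kappa,\qquad t\in\R,\quad|\tau|\le\mu_M/2 .
\]
\end{lem}
{\em Proof.} The Bernstein--Szeg\H{o} inequality \cite{Duffin}, \cite[Section~11.4]{Boas} states that an entire function of exponential type at most $\omega$, real and bounded by $1$ in modulus on $\R$, satisfies $\dot\varphi^2+\omega^2\varphi^2\le\omega^2$ on $\R$. Hence $\arccos(\rho\varphi)$ is $\omega$-Lipschitz for $0<\rho<1$, and so is its limit $\vartheta=\arccos\varphi$. With $s=\vartheta(t+\tau)-\vartheta(t)$ we have
\[
\varphi(t)-ce^{-a\tau}\varphi(t+\tau)=\operatorname{Re}\left[e^{i\vartheta(t)}\left(1-ce^{-a\tau+is}\right)\right],
\]
\[
\left|1-ce^{-a\tau+is}\right|^2=1-c^2-2ce^{-a\tau}(\cos s-c\cosh a\tau).
\]
Since $|s|\le\omega\mu_M/2<\pi/2$, we have $\cos s\ge c\cosh(a\mu_M/2)\ge c\cosh a\tau$. So the last expression is at most $1-c^2=\kappa^2$.\hfill$\square$

\medskip
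A \textit{pulse} with edges $\sigma_1<\sigma_2$ and direction $v\in\R^m$, $|v|=1$, is the function
\[
P(t)=\frac{\mathbf 1_{t\ge\sigma_1}-\mathbf 1_{t\ge\sigma_2}}{e^{-a\sigma_1}+e^{-a\sigma_2}}\,v .
\]
Its \textit{effect} is $g=\int e^{-A_1t}B_1P(t)\,dt$. If the network moves the edges by $\tau_1$ and $\tau_2$, leaving the height unchanged, the effect becomes $\tilde g$. With $G(t)=A_1^{-1}e^{-A_1t}B_1$,
\begin{equation}\label{effect}
g=\frac{G(\sigma_1)-G(\sigma_2)}{e^{-a\sigma_1}+e^{-a\sigma_2}}\,v,\qquad
\tilde g=\frac{G(\sigma_1+\tau_1)-G(\sigma_2+\tau_2)}{e^{-a\sigma_1}+e^{-a\sigma_2}}\,v .
\end{equation}

\begin{lem}\label{lem:norm}
Let Assumption~\ref{ass} hold and $\omega\mu_M<\pi$. On the space of $x^1$ there is a norm with $\|e^{A_1t}z\|=e^{at}\|z\|$ and the following properties.
\begin{itemize}
\item[(i)] For every pulse and all $|\tau_1|,|\tau_2|\le\mu_M/2$, one has $\|g-c\tilde g\|\le\kappa$.
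\item[(ii)] Let $h$ be nonresonant and $\varepsilon\in(0,1)$. There are pulses $P_1,\ldots,P_N$ with edges in $\{0,h,2h,\ldots\}$ and effects $g_1,\ldots,g_N$ such that every $z$ equals $\sum_iw_ig_i$ for some $w_i\ge0$ with $\sum_iw_i\le\|z\|/(1-\varepsilon)$.
\end{itemize}
\end{lem}
See Appendix~\ref{app:norm} for the proof.

\medskip
The controller needs only the sampled measurements of \cite{SF}. Let the sampling instants satisfy $s_0=0$, $0<s_{k+1}-s_k\le\bar h$, and $s_k\to\infty$. Let $x(s_k)$ reach the controller, with its time stamp, at $s_k+r_0+\eta_k$, where $0\le\eta_k\le\eta_M$.

Fix $\varepsilon$ and the pulses of Lemma~\ref{lem:norm}(ii). To treat the block $A_0$, let $\delta$ be the least multiple of $h$ with $\delta\ge\varepsilon r$. Let $\chi_0,\ldots,\chi_{n-1}$ be scalar functions that vanish outside $[0,n)$, are constant on each interval $[k,k+1)$, $k\in\Z$, and satisfy
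\begin{equation}\label{moments}
\int\chi_i(s)\frac{(-s)^l}{l!}\,ds=\begin{cases}1,&l=i,\\0,&l\ne i,\end{cases}\qquad 0\le i,l<n .
\end{equation}
They exist because a polynomial of degree less than $n$ with zero integral over $n$ disjoint intervals has $n$ roots and so vanishes.

Let $\ell$ be the largest edge of $P_1,\ldots,P_N$. If $A_0$ is present, replace $\ell$ by $\max\{\ell,n\delta\}$. Let $D$ be the least multiple of $h$ such that
\begin{equation}\label{D}
D\ge r+\ell+\mu_M+\eta_M+\bar h ,
\end{equation}
and put $T_j=r+\eta_M+\mu_M/2+jD$. Round $j=0,1,\ldots$ has three steps.

1. \textit{Prediction.} For $j=0$ take $s=0$. For $j\ge1$ let $s$ be the first sampling instant with $s\ge T_{j-1}+\ell+\mu_M/2$. Compute
\begin{equation}\label{pred}
z_j=\operatorname{col}\{z_j^0,z_j^1,z_j^2\}=e^{A(T_j-s)}x(s).
\end{equation}

2. \textit{Planning.} Minimize $\sum_iw_i$ subject to $w_i\ge0$ and $\sum_iw_ig_i=-z_j^1$. Minimize $\sum_i|v_i|$ subject to $\sum_{i=0}^{n-1}(rA_0)^iB_0v_i=-z_j^0$. Ties are broken by any fixed rule. Set
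\begin{equation}\label{plan}
U_j(t)=c\sum_{i=1}^Nw_iP_i(t)+\frac1\delta\sum_{i=0}^{n-1}\left(\frac r\delta\right)^i\chi_i\!\left(\frac t\delta\right)v_i .
\end{equation}
The second sum is omitted if $A_0$ is absent.

3. \textit{Transmission.} For each jump point $\sigma$ of $U_j$, send the value $U_j(\sigma)$ at time
\begin{equation}\label{send}
T_j+\sigma-r_1-\mu_M/2 .
\end{equation}

The instants \eqref{send} lie on the grid $r_0+\eta_M+h\Z$. By \eqref{D}, the sample in \eqref{pred} arrives no later than the first of them. The packets of round $j$ take effect in $[T_j-\mu_M/2,\ T_j+\ell+\mu_M/2]$, and the last one carries zero. Thus $z_j$ is exactly the state that the plant would have at $T_j$ without round $j$.

\begin{thm}[Pulse control]\label{th:lower}
Let Assumption~\ref{ass} hold, $\lambda\ne0$, and $\omega\mu_M<\pi$. Let $h$ be nonresonant, $\bar h>0$, and $\eta_M\ge0$. For every $\beta<\beta_*$ there is $\varepsilon>0$ such that, for all large enough $r$, the controller \eqref{pred}--\eqref{send} guarantees the rate $-a+\beta/r$. It sends at most $2N+n+1$ packets per round, where $N$ does not depend on $r$.
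\end{thm}
See Appendix~\ref{app:lower} for the proof.

\begin{thm}[Best decay rate]\label{th:main}
Let Assumption~\ref{ass} hold and $\lambda\ne0$. For all $h>0$ and $\mu_M>0$,
\[
\lim_{r\to\infty}r(\alpha^*+a)=\beta_*=
\begin{cases}
-\dfrac12\ln\left(1-\dfrac{\cos^2(\omega\mu_M/2)}{\cosh^2(a\mu_M/2)}\right),&\omega\mu_M<\pi,\\[2mm]
0,&\omega\mu_M\ge\pi .
\end{cases}
\]
\end{thm}
{\em Proof.} For $\omega\mu_M<\pi$, combine Theorem~\ref{th:upper}(ii) with Theorem~\ref{th:lower} applied to any nonresonant $h'\ge h$. For $\omega\mu_M\ge\pi$, use that $\alpha^*\ge-a$, that $\alpha^*$ is nonincreasing in $\mu_M$, and that $\beta_*\to0$ as $\mu_M\uparrow\pi/\omega$.\hfill$\square$

\begin{rem}
The LMIs of \cite{SF} involve the sum $\bar h+\eta_M+\mu_M$ of the sampling interval, the time-stamped delay variation, and the unknown delay variation. Theorems~\ref{th:lower} and \ref{th:main} separate these quantities. Only $\mu_M$ enters $\beta_*$, so faster sampling can improve the best rate by at most $o(1/r)$.
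\end{rem}

\begin{rem}
For the oscillator $\ddot y+\omega^2y=u$ the error term is explicit. Let $\omega\mu_M<\pi$ and $\mu_M\le h\le\pi/\omega$. The unit sphere of the norm constructed in Appendix~\ref{app:norm} is the ellipse $\{G(t)\}$. Each of its points is the effect of a pulse with $\sigma_1\in[0,\pi/\omega)$ and $\sigma_2=\sigma_1+\pi/\omega$. With continuous measurements and no grid, we can therefore use one pulse per round, $\varepsilon=0$, and $D=r+3\pi/\omega$. Together with Theorem~\ref{th:upper}(i), this gives for every $r>0$
\[
\frac{\beta_*}{r+3\pi/\omega}\le\alpha^*\le\frac{\beta_*}{r},\qquad\beta_*=-\ln\sin\frac{\omega\mu_M}2 .
\]
\end{rem}

The same arguments give the largest transport delay under which weakly unstable oscillations can be stabilized.

\begin{cor}\label{cor}
Let $A=A^\circ+aI$. Assume that $A^\circ$ is invertible, its rightmost eigenvalues lie on the imaginary axis, $(A^\circ,B)$ satisfies Assumption~\ref{ass}, and $\omega\mu_M<\pi$. Let $0<\beta'<-\ln\sin(\omega\mu_M/2)<\beta''$. Then for all small enough $a>0$ the plant can be exponentially stabilized if $r\le\beta'/a$, and cannot be if $r\ge\beta''/a$.
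\end{cor}
See Appendix~\ref{app:lower} for the proof.

\section{Comparison with the fixed-gain predictor}\label{sec:linear}
Consider the sampled predictor of \cite{SF} with $s_k=kh$, $\eta_k=0$, and $r=dh$ for an integer $d$. It sends $u_k=K\hat x_k$ at $\xi_k=kh+r_0$, where
\begin{equation}\label{lin}
\hat x_k=e^{Ar}x(kh)+\sum_{i=1}^de^{Aih}\Gamma(h)u_{k-i},\qquad\Gamma(s)=\int_0^se^{-At}B\,dt,
\end{equation}
and $\hat x_k=0$, $u_k=0$ for $k<0$. Without jitter, $\hat x_{k+1}=F\hat x_k$ with $F=e^{Ah}(I+\Gamma(h)K)$. Let $\alpha_K$ be the supremum of the rates that this controller guarantees.

\begin{prop}\label{prop}
Let $a\ge0$, $\lambda\ne0$, $\omega\mu_M<\pi$, and $\mu_M\le h$, and let all rightmost eigenvalues be semisimple. For every fixed $K$ such that $F$ is Schur stable,
\[
\limsup_{d\to\infty}\,r(\alpha_K+a)\le\beta_*-\ln\left(1+e^{-a\mu_M}\right).
\]
\end{prop}
See Appendix~\ref{app:prop} for the proof.

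\begin{rem}
Let $a=0$ in Proposition~\ref{prop}. Then every such gain loses at least $\ln2$ in the coefficient of $1/r$. If $\pi/3<\omega\mu_M<\pi$, the loop with \eqref{lin} is unstable for all large $d$. Under Assumption~\ref{ass}, pulse control stabilizes the plant throughout this range.
\end{rem}

\section{Example: pendulum on a cart}
The model used in \cite{SF} is \eqref{plant} with
\[
A=\begin{bmatrix}0&1&0&0\\0&0&\mp1&0\\0&0&0&1\\0&0&\pm10/3&0\end{bmatrix},\qquad
B=\begin{bmatrix}0\\1/10\\0\\-1/30\end{bmatrix}
\]
and the upper signs, which describe the upright pendulum. Reversing gravity gives the lower signs and a hanging pendulum. Both pairs are controllable and satisfy Assumption~\ref{ass}. Table~\ref{tab} lists the values given by \eqref{const}.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c|c|c}
$\mu_M$ (s)&$0.01$&$0.1$&$0.5$&$1$&$1.5$\\ \hline
Upright, $a=\sqrt{10/3}$, $\omega=0$&$4.70$&$2.40$&$0.85$&$0.33$&$0.13$\\
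Hanging, $a=0$, $\omega=\sqrt{10/3}$&$4.70$&$2.40$&$0.82$&$0.23$&$0.02$
\end{tabular}
\caption{The coefficient $\beta_*$ in $\alpha^*=-a+\beta_*/r+o(1/r)$}\label{tab}
\end{table}

For the upright pendulum with $\mu_M=0.01$, stability is certified in \cite{SF} for $r=0.4$. By Theorem~\ref{th:upper}(i), no controller with $h\ge0.01$ stabilizes this plant exponentially when $r\ge2.58$. Theorem~\ref{th:main} is asymptotic and does not say that this bound on $r$ is attained.

The hanging pendulum has eigenvalues $\pm i\sqrt{10/3}$ and a Jordan block at zero that describes the cart. For $\mu_M<\pi/\omega\approx1.72$ and large $r$ it can be stabilized with a rate asymptotic to $\beta_*/r$, for any fixed sampling interval of the sensors. The coefficient is the same as for a single oscillator of frequency $\omega$, so positioning the cart costs nothing at this order.

\section{Conclusions}
We found the best guaranteed decay rate of an NCS with bounded jitter, up to $o(1/r)$, for plants whose rightmost eigenvalues are controllable, not all zero, and semisimple apart from zero. The answer depends only on $\mu_M$ and on one eigenvalue. It is approached by predicting to the middle of the delay interval and scaling a control of nearly minimal variation by $c$. If a nonzero rightmost eigenvalue has a nontrivial Jordan block, the upper bound remains valid, but we have not determined the exact coefficient. The plant model was assumed exact, and the overshoot $M$ in \eqref{rate} was not optimized.

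\begin{thebibliography}{99}
\bibitem{Artstein} Z.~Artstein, ``Linear systems with delayed controls: a reduction,'' \emph{IEEE Trans. Autom. Control}, vol.~27, 1982.
\bibitem{KK12} I.~Karafyllis and M.~Krstic, ``Nonlinear stabilization under sampled and delayed measurements, and with inputs subject to delay and zero-order hold,'' \emph{IEEE Trans. Autom. Control}, vol.~57, 2012.
\bibitem{SF} A.~Selivanov and E.~Fridman, ``Predictor-based networked control under uncertain transmission delays,'' \emph{Automatica}, vol.~70, 2016.
\bibitem{KaoLincoln} C.-Y.~Kao and B.~Lincoln, ``Simple stability criteria for systems with time-varying delays,'' \emph{Automatica}, vol.~40, 2004.
\bibitem{KK13} I.~Karafyllis and M.~Krstic, ``Delay-robustness of linear predictor feedback without restriction on delay rate,'' \emph{Automatica}, vol.~49, 2013.
\bibitem{Talitckii} A.~Talitckii, E.~S.~Tognetti, P.~Seiler, and M.~M.~Peet, ``A new parametric uncertainty approach to systems with time-varying delay and feedback stabilization,'' arXiv:2610.37354, 2026.
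\bibitem{ZhouLinDuan} B.~Zhou, Z.~Lin, and G.-R.~Duan, ``Truncated predictor feedback for linear systems with long time-varying input delays,'' \emph{Automatica}, vol.~48, 2012.
\bibitem{Wang} X.~Wang, A.~Saberi, and A.~A.~Stoorvogel, ``Stabilization of linear system with input saturation and unknown constant delays,'' \emph{Automatica}, vol.~49, 2013.
\bibitem{Middleton} R.~H.~Middleton and D.~E.~Miller, ``On the achievable delay margin using LTI control for unstable plants,'' \emph{IEEE Trans. Autom. Control}, vol.~52, 2007.
\bibitem{Qi} T.~Qi, J.~Zhu, and J.~Chen, ``Fundamental limits on uncertain delays: when is a delay system stabilizable by LTI controllers?'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
\bibitem{Wakaiki} M.~Wakaiki, K.~Okano, and J.~P.~Hespanha, ``Stabilization of systems with asynchronous sensors and controllers,'' arXiv:1601.07888, 2016.
\bibitem{Khojasteh} M.~J.~Khojasteh, P.~Tallapragada, J.~Cort\'es, and M.~Franceschetti, ``The value of timing information in event-triggered control,'' \emph{IEEE Trans. Autom. Control}, vol.~65, 2020.
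\bibitem{Ranade} G.~Ranade and A.~Sahai, ``Control capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{Insperger} T.~Insperger, ``Act-and-wait concept for continuous-time control systems with feedback delay,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~14, 2006.
\bibitem{Neustadt} L.~W.~Neustadt, ``Optimization, a moment problem, and nonlinear programming,'' \emph{SIAM J. Control}, vol.~2, 1964.
\bibitem{Duffin} R.~J.~Duffin and A.~C.~Schaeffer, ``Some inequalities concerning functions of exponential type,'' \emph{Bull. Amer. Math. Soc.}, vol.~43, 1937.
\bibitem{Boas} R.~P.~Boas, \emph{Entire Functions}. Academic Press, 1954.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}
Suppose that a controller guarantees a rate $\alpha$ with $\gamma=\alpha+a>0$. Take $q\ne0$ with $q^*A=\lambda q^*$, and fix a real $x(0)$ with $q^*x(0)\ne0$. Put $\nu=\min\{h,\mu_M\}$. Since $\lambda\ne0$ and $\omega\nu<\pi$, we have $e^{\lambda\nu}\ne1$. Define
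\[
b_k=e^{-\lambda\theta_k}q^*B(u_k-u_{k-1}),\qquad
R(t)=\lambda q^*x(0)+\sum_{\theta_k<t}b_ke^{-\lambda\mu_k},\quad t\in\R .
\]
We first show that, with $C$ independent of the admissible delay sequence,
\begin{equation}\label{apriori}
|b_k|\le Ce^{-\gamma\theta_k},\qquad|R(t)|\le Ce^{-\gamma t}.
\end{equation}

The function $y=q^*\dot x=\lambda q^*x+q^*Bu$ satisfies $\dot y=\lambda y$ between arrivals, and packet $k$ adds $q^*B(u_k-u_{k-1})$ to it. Hence
\begin{equation}\label{y}
e^{-\lambda t}y(t)=\lambda q^*x(0)+\sum_{t_k\le t}b_ke^{-\lambda\mu_k}.
\end{equation}
Given $k$, replace $\mu_k,\mu_{k+1},\ldots$ by $\mu_M$. The new sequence is admissible, $\theta_k$ and $b_k$ are unchanged by (C), and all other arrivals are at distance at least $h$ from $t_k$. Then
\[
y(t_k+0)\,\frac{e^{\lambda\nu}-1}{\lambda}=q^*\bigl(x(t_k+\nu)-x(t_k)\bigr),
\]
so $|y(t_k+0)|\le Ce^{-\alpha\theta_k}$ by \eqref{rate}. The interval $[t_k-\nu,t_k]$ gives the same bound for $y(t_k-0)$ if $k\ge1$, while $y(t_0-0)=\lambda q^*x(t_0)$. This proves the first bound in \eqref{apriori}.

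Since $\theta_{k+1}-\theta_k\ge h$, the right-hand side of \eqref{y} converges to some $Y$ as $t\to\infty$. Therefore
\[
e^{-\lambda t}q^*\bigl(x(t+\nu)-x(t)\bigr)\to Y\,\frac{e^{\lambda\nu}-1}{\lambda}.
\]
The left-hand side is $O(e^{-\gamma t})$, so $Y=0$. Thus $R(t)=-\sum_{\theta_k\ge t}b_ke^{-\lambda\mu_k}$, which gives the second bound.

Let $f=e^{-\lambda\mu_M}$. For complex $R$ and $b$ we have $(1-f)R=(R+fb)-f(R+b)$. By \eqref{kappa},
\begin{equation}\label{two}
\max\{|R+b|,\ |R+fb|\}\ge\kappa|R| .
\end{equation}

\medskip
I. Let $h\ge\mu_M$. Then every sequence in $[0,\mu_M]$ is admissible. Suppose that the delays are chosen for $\theta_k<jr$. By (C), the packets with $\theta_k\in[jr,(j+1)r)$ are determined. Give all of them the delay $0$, or all of them the delay $\mu_M$, whichever makes $|R((j+1)r)|$ larger. By \eqref{two}, $|R(jr)|\ge\kappa^j|R(0)|$ for all $j$. Since $R(0)\ne0$, \eqref{apriori} implies $\gamma r\le\beta_*$. This proves (i).

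\medskip
II. Let $h>0$ and $\beta>\beta_*$. If $\alpha^*>-a+\beta/r$, then some controller guarantees the rate $\alpha=-a+\beta/r$, so we can take $\gamma=\beta/r$. We show that this is impossible for large $r$. Choose $\varepsilon\in(0,1/4)$ such that $\rho=e^{-\beta(1-\varepsilon)}/\kappa<1$. Let $r\ge\mu_M/\varepsilon$, and put
\[
N_r=\lfloor\varepsilon r/\mu_M\rfloor,\qquad L=e^{|a|\mu_M},\qquad c_0=|1-e^{-\lambda\nu}|/8 .
\]
For an interval $J$ write $W J=\sum_{\theta_k\in J}|b_k|$. Define
\[
Q=\sup e^{\gamma t}\,W[t,t+r),
\]
where the supremum is over all $t\in\R$ and all admissible sequences. By \eqref{apriori}, $Q<\infty$. Also $Q>0$, because otherwise $R$ would be a nonzero constant.

Take any admissible sequence and any $\tau_0\in\R$. We keep the delays with $\theta_k<\tau_0$ and redefine the others in blocks $[\tau_j,\tau_{j+1})$. Suppose that the delays are chosen for $\theta_k<\tau_j$. They extend to an admissible sequence by taking all later delays equal to $\mu_M$. By (C), they determine the packets with $\theta_k<\tau_j+r$.

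The interval $[\tau_j+(1-\varepsilon)r,\ \tau_j+r)$ contains $N_r$ disjoint half-open intervals of length $\mu_M$. Let $[\tau_{j+1},\tau_{j+1}+\mu_M)$ be one of them with the least value of $W$. Then
\begin{equation}\label{guard}
\tau_{j+1}\ge\tau_j+(1-\varepsilon)r,\qquad
W[\tau_{j+1},\tau_{j+1}+\mu_M)\le Qe^{-\gamma\tau_j}/N_r .
\end{equation}
Deliver all packets with $\theta_k\in[\tau_j,\tau_j+\mu_M)$ at the instant $\tau_j+\mu_M$. Their delays lie in $[0,\mu_M]$. All earlier packets arrive by this instant and no later packet arrives before it, so the order between blocks is preserved. It remains to choose the delays for $\theta_k\in J_j=[\tau_j+\mu_M,\tau_{j+1})$.

For $j=0$, every assignment of the values $0$ and $\nu$ preserves the order. Since $|b_k|\le|\operatorname{Re}b_k|+|\operatorname{Im}b_k|$, some subset of the packets in $J_0$ satisfies $|\sum b_k|\ge WJ_0/4$. Compare the zero assignment with the one equal to $\nu$ exactly on this subset. The two values of $R(\tau_1)$ differ by at least $2c_0WJ_0$ in modulus. We choose one with
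\begin{equation}\label{kick}
|R(\tau_1)|\ge c_0\,WJ_0 .
\end{equation}

For $j\ge1$, give all packets in $J_j$ the same delay, $0$ or $\mu_M$, chosen according to \eqref{two}. Then
\[
|R(\tau_{j+1})|\ge\kappa|R(\tau_j+\mu_M)|\ge\kappa\bigl(|R(\tau_j)|-L\,W[\tau_j,\tau_j+\mu_M)\bigr).
\]
By \eqref{guard}, $\kappa^{-j}e^{-\gamma\tau_j}\le\rho^je^{-\gamma\tau_0}$. Iterating and using \eqref{guard} again, we get
\[
\kappa^{-j}|R(\tau_{j+1})|\ge|R(\tau_1)|-\frac{LQe^{-\gamma\tau_0}}{N_r}\sum_{i=0}^{j-1}\rho^i .
\]
The left-hand side tends to zero by \eqref{apriori}. With \eqref{kick}, this yields
\[
WJ_0\le\frac{LQe^{-\gamma\tau_0}}{c_0(1-\rho)N_r}.
\]

By (C), the packets in $J_0$ are those of the original sequence. Since $\mu_M\le\varepsilon r$ and $\varepsilon<1/4$, the interval $J_0$ contains $[\tau_0+\mu_M,\ \tau_0+\mu_M+r/2)$. Apply the last bound with $\tau_0=t-\mu_M$ and with $\tau_0=t+r/2-\mu_M$, add the results, and take the supremum. Dividing by $Q$, we obtain
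\begin{equation}\label{contra}
1\le\frac{2Le^{\beta\mu_M/r}}{c_0(1-\rho)N_r}.
\end{equation}
The right-hand side does not depend on the controller and tends to zero as $r\to\infty$. This proves (ii).

\section{Proof of Lemma~\ref{lem:norm}}\label{app:norm}
For a real vector $p$ and $|v|=1$, put
\[
\varphi_{p,v}(t)=e^{at}p^TG(t)v=p^TA_1^{-1}e^{-St}B_1v .
\]
This is a real trigonometric sum with frequencies in $[0,\omega]$. Define
\[
\|p\|_*=\begin{cases}
\sup_{|v|=1}\sup_t|\varphi_{p,v}(t)|,&a\ne0,\\[1mm]
\sup_{|v|=1}\frac12\bigl(\sup_t\varphi_{p,v}(t)-\inf_t\varphi_{p,v}(t)\bigr),&a=0 .
\end{cases}
\]
This is a seminorm. If $\|p\|_*=0$, then $p^TG$ is constant in both cases. Hence $p^Te^{-A_1t}B_1\equiv0$, and $p=0$ by controllability. Let $\|z\|=\max\{p^Tz:\|p\|_*\le1\}$ be the dual norm. Replacing $p$ by $e^{S^Ts}p$ only shifts $\varphi_{p,v}$ in time. So $e^{St}$ is an isometry and $\|e^{A_1t}z\|=e^{at}\|z\|$.

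For a pulse put $\pi_i=e^{-a\sigma_i}/(e^{-a\sigma_1}+e^{-a\sigma_2})$, $i=1,2$, so that $\pi_1+\pi_2=1$.

\medskip
I. Let $\|p\|_*\le1$ and $\varphi=\varphi_{p,v}$. By \eqref{effect},
\[
p^T(g-c\tilde g)=\sum_{i=1}^2(-1)^{i-1}\pi_i\left[\varphi(\sigma_i)-ce^{-a\tau_i}\varphi(\sigma_i+\tau_i)\right].
\]
If $a\ne0$, then $|\varphi|\le1$. If $a=0$, then $\pi_1=\pi_2$, and adding a constant to $\varphi$ does not change the sum. So we may again assume $|\varphi|\le1$. By Lemma~\ref{lem:BS} the sum is at most $\kappa$, which proves (i).

\medskip
II. Let $i\omega_1,\ldots,i\omega_l$ be the eigenvalues of $S$. Nonresonance means that a character of the torus which is trivial at $(e^{i\omega_1h},\ldots,e^{i\omega_lh})$ is trivial at $(e^{i\omega_1t},\ldots,e^{i\omega_lt})$ for all $t$. By Kronecker's theorem, every $e^{-St}$ is then a limit of $e^{-Skh}$ along some sequence of integers $k\to+\infty$. Hence every value of $\varphi=\varphi_{p,v}$ is approached at arbitrarily late grid points.

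We have $p^Tg=\pi_1\varphi(\sigma_1)-\pi_2\varphi(\sigma_2)$. Choose the edges on the grid as follows.
\begin{itemize}
\item If $a=0$, take $\varphi(\sigma_1)$ close to $\sup\varphi$, and $\sigma_2>\sigma_1$ with $\varphi(\sigma_2)$ close to $\inf\varphi$.
\item If $a>0$, take $|\varphi(\sigma_1)|$ close to $\sup|\varphi|$ and let $\sigma_2\to\infty$, so that $\pi_1\to1$.
\item If $a<0$, take $\sigma_1=0$ and let $\sigma_2\to\infty$ with $|\varphi(\sigma_2)|\to\sup|\varphi|$, so that $\pi_2\to1$.
\end{itemize}
Since $v$ and its sign are free, for every $p$ with $\|p\|_*=1$ there is a pulse with edges on the grid such that $p^Tg>1-\varepsilon$. By compactness, finitely many pulses serve all such $p$. The support function of the convex hull of their effects is then at least $(1-\varepsilon)\|p\|_*$. So this hull contains the ball $\|z\|\le1-\varepsilon$, and (ii) follows by scaling.

\section{Proofs of Theorem~\ref{th:lower} and Corollary~\ref{cor}}\label{app:lower}
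Choose $\varepsilon$ so small that $\kappa_\varepsilon=\kappa/(1-\varepsilon)<1$ and $\ln(1/\kappa_\varepsilon)/(1+n\varepsilon)>\beta$. By \eqref{net}, \eqref{hold}, and \eqref{send}, the input during round $j$ is $u(T_j+t)=\tilde U_j(t)$, where $\tilde U_j$ is $U_j$ with each jump moved by at most $\mu_M/2$. Between the rounds the input is zero. Hence
\begin{equation}\label{round}
z_{j+1}=e^{AD}\left(z_j+\int e^{-At}B\tilde U_j(t)\,dt\right).
\end{equation}
Since \eqref{hold} is linear in the jumps, the terms of \eqref{plan} can be treated separately, even if they overlap or share a jump point. They have at most $2N+n+1$ jump points in total.

\medskip
I. Let $A_0$ be absent. Since $z_j^1=-\sum_iw_ig_i$, Lemma~\ref{lem:norm} gives
\begin{equation}\label{contr}
\|z_{j+1}^1\|=e^{aD}\Bigl\|\sum_iw_i(c\tilde g_i-g_i)\Bigr\|\le e^{aD}\kappa\sum_iw_i\le e^{aD}\kappa_\varepsilon\|z_j^1\| .
\end{equation}
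Put $V_j=\|z_j^1\|$ and $\hat\kappa=\kappa_\varepsilon$. In this case $D=r+O(1)$.

\medskip
II. Let $A_0$ be present, so that $a=0$ and $D=(1+n\varepsilon)r+O(1)$. Below, $r\ge1$, and $C$ denotes constants independent of $r$, $j$, and the delays. By controllability,
\[
\|z\|_0=\min\Bigl\{\sum_{i=0}^{n-1}|v_i|:\ \sum_{i=0}^{n-1}(rA_0)^iB_0v_i=z\Bigr\}
\]
is a norm on the space of $x^0$. It satisfies $\|B_0v\|_0\le|v|$. Since $A_0^n=0$, it also satisfies $\|rA_0z\|_0\le\|z\|_0$, and so $\|e^{A_0t}z\|_0\le e^{|t|/r}\|z\|_0$. For $|t|\le D$ this factor is at most $C$.

Let $U^0$ be the second term of \eqref{plan}. By \eqref{moments},
\[
\int e^{-A_0t}B_0U^0(t)\,dt=\sum_{i=0}^{n-1}(rA_0)^iB_0v_i=-z_j^0 .
\]
Since $\delta\ge\varepsilon r$, the sizes of the jumps of $U^0$ sum to at most $C\|z_j^0\|_0/r$. Moving them by at most $\mu_M/2$ therefore changes this integral by at most $C\|z_j^0\|_0/r$ in the norm $\|\cdot\|_0$.

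Integration by parts shows that the delivered $U^0$ contributes $\sum G(\sigma)\Delta$ to the $x^1$-component of the integral in \eqref{round}, where $\Delta$ runs over its jumps and $\sigma$ over their positions. As $G$ is bounded for $a=0$, this contribution is also at most $C\|z_j^0\|_0/r$. Finally, the delivered pulses have $L^1$ norm at most $C\|z_j^1\|$, so they contribute at most $C\|z_j^1\|$ to the $x^0$-component. Together with the estimate in \eqref{contr}, we obtain
\[
\|z_{j+1}^1\|\le\kappa_\varepsilon\|z_j^1\|+\frac Cr\|z_j^0\|_0,\qquad
\|z_{j+1}^0\|_0\le C\|z_j^1\|+\frac Cr\|z_j^0\|_0 .
\]
Put $V_j=\|z_j^1\|+r^{-1/2}\|z_j^0\|_0$ and $\hat\kappa=\kappa_\varepsilon+2Cr^{-1/2}$.

\medskip
In both cases $V_{j+1}\le e^{aD}\hat\kappa V_j$, that is,
\[
V_j\le e^{-\alpha jD}V_0,\qquad\alpha=-a+\frac{\ln(1/\hat\kappa)}D .
\]
By the choice of $\varepsilon$, $\alpha\ge-a+\beta/r$ for large $r$. For fixed $r$, the functions $u$, $x^0$, $x^1$ are bounded by a constant times $V_j$ on $[T_j-\mu_M/2,\ T_{j+1}-\mu_M/2)$. Before round $0$ the motion is free, and $V_0$ is bounded by a constant times $|x(0)|$. So $u$, $x^0$, and $x^1$ are bounded by a constant times $e^{-\alpha t}|x(0)|$.

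Since $-\alpha\to a$ as $r\to\infty$, the matrix $A_2+\alpha I$ is Hurwitz for large $r$. The variation of constants formula then gives the same bound for $x^2$. This proves Theorem~\ref{th:lower}.

\medskip
To prove Corollary~\ref{cor}, put $\kappa^\circ=\sin(\omega\mu_M/2)$. Take the pulses, the factor $c$, and the norm constructed for $A^\circ$, with $\varepsilon$ such that $e^{\beta'}\kappa^\circ/(1-\varepsilon)<1$. There is no nilpotent block, so $\ell$ is fixed and $D-r$ is bounded. Use the true matrix $A$ in \eqref{pred}. On the support of $\tilde U_j$ we have $e^{-at}=1+O(a)$. Hence \eqref{round} gives
\[
\|z_{j+1}^1\|\le e^{aD}\left(\frac{\kappa^\circ}{1-\varepsilon}+O(a)\right)\|z_j^1\| .
\]
For $ar\le\beta'$ and small $a$, this factor is less than one and the remaining block of $A$ is Hurwitz. So the loop is exponentially stable.

Conversely, let $ar\ge\beta''$ and suppose that some controller guarantees a positive rate. Then it also guarantees the rate $-a+\beta''/r\le0$, and part II of Appendix~\ref{app:upper} applies with $\beta=\beta''$. For $a\in[0,1]$ we have $\kappa\ge\kappa^\circ$. So $\varepsilon$ there can be chosen independently of $a$, and $L$, $1/c_0$, $1/(1-\rho)$ are uniformly bounded. Since $r\ge\beta''/a$, inequality \eqref{contra} fails for small $a$.

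\section{Proof of Proposition~\ref{prop}}\label{app:prop}
Take $\mu_k\equiv\mu_M$. Then
\[
x((k+1)h)=e^{Ah}\left[x(kh)+\Gamma(h)u_{k-d}-\Gamma(\mu_M)(u_{k-d}-u_{k-d-1})\right],
\]
and \eqref{lin} gives
\[
\hat x_{k+1}=F\hat x_k-e^{A(r+h)}\Gamma(\mu_M)K(\hat x_{k-d}-\hat x_{k-d-1}),\qquad k\ge0 .
\]
Suppose that the rate $\alpha$ is guaranteed. Since $\Gamma(h)u_k=e^{-Ah}x(t_{k+1})-x(t_k)$, we have $\hat x_k=O(e^{-\alpha kh})$. So $X(\zeta)=\sum_{k\ge0}\hat x_k\zeta^{-k}$ converges for $|\zeta|>e^{-\alpha h}$. There it satisfies $H_d(\zeta)X(\zeta)=\zeta\hat x_0$, where
\[
H_d(\zeta)=\zeta I-F+\zeta^{-d}(1-\zeta^{-1})e^{A(r+h)}\Gamma(\mu_M)K .
\]
As $\hat x_0=e^{Ar}x(0)$ is arbitrary, $\det H_d(\zeta)\ne0$ for $|\zeta|>e^{-\alpha h}$. Put $\Lambda=e^{\lambda h}$. We conclude that
\begin{equation}\label{root}
\det H_d(\Lambda e^{w/d})=0\quad\Longrightarrow\quad r(\alpha_K+a)\le-\operatorname{Re}w .
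\end{equation}

The matrices $e^{(A-\lambda I)r}$ are bounded by semisimplicity. So every sequence $d\to\infty$ has a subsequence along which they converge to some $E$, and $q^*E=q^*$ for a left eigenvector $q^*$ of $\lambda$. Along this subsequence, locally uniformly in $w\in\mathbb C$,
\[
H_d(\Lambda e^{w/d})\to H(w)=\Lambda I-F+e^{-w}(1-\Lambda^{-1})Ee^{Ah}\Gamma(\mu_M)K .
\]
Since $q^*\Gamma(s)=\lambda^{-1}(1-e^{-\lambda s})q^*B$, we find
\[
q^*H(w)=\frac{\Lambda-1}{\lambda}\left[e^{-w}(1-e^{-\lambda\mu_M})-1\right]q^*BK .
\]
Thus $\det H(w_0)=0$ for any $w_0$ with $e^{w_0}=1-e^{-\lambda\mu_M}$.

The function $\det H$ is not identically zero. Indeed, it tends to $\det(\Lambda I-F)$ as $w\to+\infty$, and this limit is nonzero because $|\Lambda|\ge1$ and $F$ is Schur stable. By Hurwitz's theorem, $\det H_d(\Lambda e^{w/d})$ has zeros that converge to $w_0$ along the subsequence. Now \eqref{root} and \eqref{kappa} yield
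\[
\limsup_{d\to\infty}\,r(\alpha_K+a)\le-\ln|1-e^{-\lambda\mu_M}|=\beta_*-\ln\left(1+e^{-a\mu_M}\right).
\]

\end{document}
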